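# Kernels with Smooth Products Are Nearly Histograms

Claude

*Autonomous unpublished manuscript*

## Abstract

The product of two functions from a reproducing kernel Hilbert space (RKHS) usually leaves the space, and the smooth operator framework therefore approximates multiplication by Hilbert-Schmidt operators. We characterise the normalised kernels and data distributions for which this can succeed. If operators of squared norm $K$ multiply with risk $\delta$, then the feature map can be quantised with distortion $O(\delta)+\varepsilon$ by prototypes whose Gram matrix has norm $\exp(O(K/\varepsilon))$. Conversely, every quantiser with a bounded Gram matrix yields smooth multiplication operators. The exponent $K/\varepsilon$ is optimal, and no constant depends on the input space, the distribution or the spectrum of the kernel. With small subspaces in place of prototypes, the equivalence becomes quasi-polynomial. As a consequence, whenever a kernel can multiply, the nearest neighbour rule matches its sample complexity at fixed accuracy up to a constant factor, and does so for all Lipschitz operations at once.

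## 1. Motivation

Much of probabilistic inference consists of multiplying functions. A change of measure multiplies by a density, and Bayes' rule multiplies by a likelihood. An RKHS is well suited to the sums and integrals in such calculations. Products are an obstacle, since $fg$ need not belong to the space that contains $f$ and $g$.

Grünewälder, Gretton, and Shawe-Taylor (2013) proposed to replace the map $g\mapsto fg$ with a *smooth operator* $\mathbf M_f$ that takes its values in an RKHS. In their basic setting, $\mathbf M_f$ is fitted by regression, with its squared Hilbert-Schmidt norm as the regulariser. The recipe can be run with any kernel. It leaves open for which kernels there is anything to find, that is, when an approximation exists with both a small risk and a moderate norm.

One class of examples is obvious, since histograms can be multiplied cell by cell. Suppose that the feature vectors $k(x,\cdot)$ lie close to prototypes, each of which is correlated with only a few others. We can then replace $f$ and $g$ by their values at the prototypes and multiply these. The Gaussian kernel in a fixed dimension is of this type, whatever its bandwidth.

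Our main result is that there are no other examples. If multiplication can be approximated with squared norm $K$, by whatever construction, then such prototypes exist, and their Gram matrix has norm at most exponential in $K$. The logarithm of this norm is a dimension of the data at the scale of the kernel. The regulariser of the smooth operator approach therefore bounds an intrinsic dimension, and it does so linearly, which is best possible.

This puts a limit on what any calculus of this kind can achieve. A major reason to use a kernel is that it may need far fewer samples than a local method. We show that a kernel with a smooth product can gain only a constant factor over the nearest neighbour rule. The same result has a positive side: a kernel that can multiply can also handle maxima, rectifiers and Lipschitz compositions of any depth.

Earlier work mostly goes from geometry to products. Lu, Sogge, and Steinerberger (2019) prove that products of Laplace eigenfunctions on a fixed manifold lie near a space of almost linear dimension, and Altschuler and Parrilo (2021) bound the numerical rank of kernels on varieties. Giannakis and Montgomery (2024) study RKHSs on which multiplication is exact and bounded. As we explain in Section 4.3, boundedness alone does not restrict the dimension.

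The model for the inverse direction is Freiman's theorem on sets with few sums. In characteristic two, a set with doubling constant $K$ fills an $e^{-O(K)}$ fraction of its span (Green and Tao, 2009, improving on Ruzsa, 1999). Bachoc, Couvreur, and Zémor (2018) and Couvreur and Zémor (2024) describe subspaces $S$ of function fields with $\dim S^2\le3\dim S-4$. These results need a group or exact algebraic relations. Kitaev (2024) allows errors and shows that approximate $C^*$-algebras are close to exact ones, which corresponds to constants near one. We must handle an arbitrary kernel, an arbitrary $K$, and an error that does not shrink with $K$ or with the dimension. We know of no earlier inverse theorem in this regime.

The main text needs only basic RKHS theory. The proofs are in the supplement, and the standard facts they use are stated in Supp. E.

## 2. Smooth Products

We first define the risk of an approximate product, and then the two kinds of local model with which we compare it. Throughout, $\mathbb P$ is a probability measure on $X$, and $k$ is a real kernel with $k(x,x)=1$ and RKHS $\mathcal H_k$. We write $k_x=k(x,\cdot)$ and fix an orthonormal basis $(e_i)$ of $\mathcal H_k$. The operator $u\otimes v$ is $h\mapsto\langle v,h\rangle u$, and $\Pi_U$ is the orthogonal projection onto $U$. The letter $C$ denotes an absolute constant whose value may change between occurrences.

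### 2.1. A Risk for Multiplication

A *smooth product with constant $K\ge1$* consists of a kernel $l$ on $X$ with $l(x,x)\le1$ and a bilinear map $(f,g)\mapsto\mathbf M_fg$ from $\mathcal H_k\times\mathcal H_k$ to $\mathcal H_l$, such that

$$\mathbf M_fg=\mathbf M_gf,\qquad\|\mathbf M_f\|_{\rm HS}^2\le K\|f\|_k^2 .$$

The estimator of Grünewälder et al. (2013, Sec. 2.6) has this form with $l=k$, and $\|\mathbf M_f\|^2_{\rm HS}$ is its regulariser. We leave the output kernel $l$ free.

We measure the error by their surrogate risk, summed over a basis:

$$\mathcal E[\mathbf M]=\sum_i\mathbb E\,\|\mathbf M_{e_i}^*l(x,\cdot)-e_i(x)k_x\|_k^2=\sum_{i,j}\mathbb E\big((\mathbf M_{e_i}e_j)(x)-e_i(x)e_j(x)\big)^2 .$$

This does not depend on the basis. It is the mean squared error in multiplying two independent Gaussian processes with covariance $k$, and the zero map has risk one. Let $\mathcal E_\times(K)$ be the infimum of $\mathcal E[\mathbf M]$ over all smooth products with constant $K$.

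### 2.2. Histograms and Finite Elements

A *histogram with overlap $B\ge1$* is a finite family of prototypes $c_j$ in the unit ball of $\mathcal H_k$ with

$$\sum_jc_j\otimes c_j\preceq B\,\mathbf I .$$

Equivalently, the Gram matrix of the prototypes has norm at most $B$. The histogram replaces $f(x)$ with $\langle f,c_j\rangle_k$, where $c_j$ is the prototype nearest to $k_x$. Its risk is $\mathbb E\min_j\|k_x-c_j\|_k^2$, and we write $\mathcal E_h(B)$ for the infimum of this risk.

At most $B/\theta^2$ prototypes have inner product $\theta$ or more with any given unit vector, so $\log B$ acts as a local dimension. Consider the Gaussian kernel with bandwidth $\sigma$ on $\mathbb R^d$. A large grid of spacing $\sigma\sqrt{\varepsilon/d}$ gives risk at most $\varepsilon$ with $B=(Cd/\varepsilon)^{d/2}$, for every $\sigma$ and $\mathbb P$.

A *finite element model of order $s\ge1$* allows several features per cell. It is a finite family of subspaces $U_j\subset\mathcal H_k$ with

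$$\dim U_j\le s,\qquad\sum_j\Pi_{U_j}\preceq s\,\mathbf I .$$

Its risk is $\mathbb E\min_j\operatorname{dist}(k_x,U_j)^2$, with infimum $\mathcal E_f(s)$.

### 2.3. From Products to Systems of Operators

Passing to adjoints, as Grünewälder et al. (2013) do, removes $f$ and $g$ from the problem. A *$K$-system* on a real Hilbert space is a finite family of self-adjoint Hilbert-Schmidt operators $\mathbf T_\nu$ with

$$\sum_\nu\mathbf T_\nu^2\preceq K\,\mathbf I .$$

For a coefficient vector $y$ we put $\mathbf T(y)=\sum_\nu y_\nu\mathbf T_\nu$, and $\|y\|$ is the Euclidean norm.

**Lemma 2.1** (Proof in Supp. A)**.**

*(i) Let $\mathbf M$ be a smooth product with constant $K$, and let $\mathcal H\subset\mathcal H_k$ be finite dimensional. There are a $K$-system on $\mathcal H$ and a measurable map $x\mapsto y_x$ with $\|y_x\|\le1$ and*

$$\mathbb E\,\|\mathbf T(y_x)-\Pi_{\mathcal H}k_x\otimes\Pi_{\mathcal H}k_x\|_{\rm HS}^2\le\mathcal E[\mathbf M].$$

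*(ii) Every $K$-system on $\mathcal H_k$ and measurable $x\mapsto y_x$ with $\|y_x\|\le1$ define a smooth product with constant $K$ and risk $\mathbb E\|\mathbf T(y_x)-k_x\otimes k_x\|_{\rm HS}^2$.*

The second part shows that local models can multiply.

**Theorem 2.2** (Proof in Supp. A)**.** *We have $\mathcal E_\times(B)\le4\mathcal E_h(B)$ and $\mathcal E_\times(s^2)\le2\mathcal E_f(s)$.*

## 3. The Structure of Smooth Products

We now reverse Theorem 2.2. The work lies in two covering theorems, which involve neither a kernel nor a measure.

### 3.1. Operators of Almost Rank One

Fix a $K$-system on a finite dimensional space $\mathcal H$. The *defect* of $u\in\mathcal H$ is

$$\Delta(u)=\min_{\|y\|\le1}\|\mathbf T(y)-u\otimes u\|_{\rm HS}.$$

By Lemma 2.1, an accurate smooth product gives most feature vectors a small defect.

**Theorem 3.1** (Proof in Supp. C.1)**.** *Let $r\in\,]0,1]$ and $s=\exp(C\log^2(2K/r))$. There are finitely many subspaces $U_j$ with $\dim U_j\le s$ and $\sum_j\Pi_{U_j}\preceq s\mathbf I$ such that every unit vector $u$ satisfies*

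$$\min_j\operatorname{dist}(u,U_j)\le8\Delta(u)+r .$$

**Theorem 3.2** (Proof in Supp. C.2)**.** *Let $r\in\,]0,1]$. There are finitely many vectors $c_j$ in the unit ball with $\sum_jc_j\otimes c_j\preceq\exp(CK/r^2)\,\mathbf I$ such that every unit vector $u$ satisfies*

$$\min_j\|u-c_j\|\le8\Delta(u)+r .$$

The dimension of $\mathcal H$ appears in neither statement.

A vector of small defect is close to the leading eigenvector of some $\mathbf T(y)$, and we locate that eigenvector by power iteration. A packing inequality and a minimax argument supply starting vectors with bounded overlap. From each start, the iterates stay near a small subspace that does not depend on $y$, which gives Theorem 3.1.

Simply enumerating the iterates would lose a factor $\log K$ in the exponent of Theorem 3.2. To avoid this, we first reduce the local dimension to a polynomial in $K$. We then use a bound for Gaussian matrices that has no logarithmic loss in such dimensions.

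### 3.2. The Characterisation

The following is our main result.

**Theorem 3.3** (Proof in Supp. C.3)**.** *For every normalised kernel, every distribution, every $K\ge1$ and every $\varepsilon\in\,]0,1]$,*

$$\mathcal E_h\big(e^{CK/\varepsilon}\big)\le C\,\mathcal E_\times(K)+\varepsilon,\qquad\mathcal E_f\big(e^{C\log^2(2K/\varepsilon)}\big)\le C\,\mathcal E_\times(K)+\varepsilon .$$

Consider any family of kernels and distributions, for instance with growing dimension or shrinking bandwidth. By Theorems 2.2 and 3.3, the following are equivalent, where all limits are uniform over the family:

1. $\mathcal E_\times(K)\to0$ as $K\to\infty$.
2. $\mathcal E_h(B)\to0$ as $B\to\infty$.
3. $\mathcal E_f(s)\to0$ as $s\to\infty$.

The theorem is also a stability result. Functions that are constant on the cells form an RKHS that is exactly closed under multiplication, with squared norm equal to the sum of the squared cell values. The histogram maps $\mathcal H_k$ into this space with operator norm at most $\sqrt B$ and with small risk.

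### 3.3. Sharpness

**Theorem 3.4** (Proof in Supp. C.4)**.** *For every $K\ge4$ and $\alpha\in\,]0,1/2]$ there are a kernel and a distribution with $\mathcal E_\times(K)\le\alpha^2$ for which $\mathcal E_h(B)<\alpha/4$ implies $B\ge\frac1{64}e^{K/(64\alpha)}$.*

For small $\alpha$ and $\varepsilon=\alpha/8$, the right side in Theorem 3.3 is below $\alpha/4$. The exponent $K/\varepsilon$ is therefore optimal in both variables.

## 4. Consequences for Learning

Let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of the integral operator of $k$ on $L^2(\mathbb P)$, and put $\tau_1(n)=\sum_{j>n}\lambda_j$. Let $\tau_2(n)$ be the corresponding tail sum for the kernel $k^2$.

### 4.1. Nearest Neighbours – All Operations at Once

For independent $x,x_1,\dots,x_n$ from $\mathbb P$, let

$$\mathcal E_{nn}(n)=\mathbb E\min_{i\le n}\|k_x-k_{x_i}\|_k^2 .$$

This is the error of the nearest neighbour rule in predicting a centred Gaussian process with covariance $k$. No method that observes the process at $D$ non-adaptive points has error below $\tau_1(D)$, because the posterior mean lies in a space of dimension at most $D$.

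**Theorem 4.1** (Proof in Supp. D.1)**.** *Let $D\in\mathbb N$, $K\ge1$ and $\varepsilon\in\,]0,1]$. If $n\ge De^{CK/\varepsilon}$, then*

$$\mathcal E_{nn}(n)\le C\big(\tau_1(D)+\mathcal E_\times(K)\big)+\varepsilon .$$

For a general kernel, the nearest neighbour rule can need a sample that is exponential in $D$. With a smooth product, a sample linear in $D$ is enough.

The bound extends to composite operations. Let $f_1,\dots,f_p$ be processes with covariance $k$, and let $\phi:\mathbb R^p\to\mathbb R$ be 1-Lipschitz. Copying $\phi(f_1,\dots,f_p)$ from the nearest sample point has mean squared error at most $p\,\mathcal E_{nn}(n)$, however many elementary operations $\phi$ contains.

### 4.2. Sample Size in Place of the Norm

An estimator can also be judged by its size. A bilinear rule with values in an $n$-dimensional function space has risk at least $\tau_2(n)$, by the Eckart-Young theorem. This covers the $n$-sample estimator of Grünewälder et al. (2013) with any regularisation parameter.

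Since $\tau_1(n)\ge1-\lambda_1n$, the factors alone require a dimension of order at least $1/\lambda_1$. We therefore call $\kappa=\max\{1,\lambda_1n\}$ the overhead.

**Theorem 4.2** (Proof in Supp. D.2)**.** *For all $n\in\mathbb N$ and $K\ge1$,*

$$\mathcal E_\times(K)\le\tau_2(n)+2\lambda_1n/K,\qquad\tau_2(n)\le2\mathcal E_{nn}(n).$$

*Moreover, for $\varepsilon\in\,]0,1]$ and $n'\ge n\exp(C\kappa/\varepsilon^2)$,*

$$\mathcal E_{nn}(n')\le C\tau_2(n)+\varepsilon .$$

Thus products can be fitted to every fixed accuracy in $O(1/\lambda_1)$ dimensions if and only if the nearest neighbour rule reaches every fixed accuracy with $O(1/\lambda_1)$ samples.

The link with Freiman's theorem is visible here. For a set $A$ of characters of $\{\pm1\}^d$ and the uniform distribution, take $k(x,x')=|A|^{-1}\sum_{\chi\in A}\chi(x)\chi(x')$. Then $\tau_2(n)=0$ for $n=|A\cdot A|$, and $\kappa$ is the doubling constant of $A$.

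### 4.3. A Short Note on the Norm and the Risk

Both choices in Section 2.1 matter. Let $\mathbb P$ be uniform on $\{\pm d^{-1/2}\}^d$.

The Hilbert-Schmidt norm cannot be weakened to the operator norm. Take $k(x,x')=\sum_{m\ge0}p_m\langle x,x'\rangle^m$ with probabilities $p_m\propto(m+1)^{-2}$. These satisfy $p*p\le Cp$, the usual subconvolution condition for RKHS algebras (cf. Giannakis and Montgomery, 2024). Hence $Ck-k^2$ is a kernel, and multiplication is exact and bounded uniformly in $d$. Yet $\tau_1(D)$ is small for $D$ polynomial in $d$, while $\mathcal E_{nn}(n)$ is small only for $n$ exponential in $d$.

Nor can the surrogate risk be weakened to the natural risk, which takes a supremum over $\|f\|_k,\|g\|_k\le1$. For the linear kernel, the zero map already has natural risk at most $3/d^2$.

## 5. Conclusion

A kernel has smooth multiplication operators exactly when it is close to a histogram with bounded overlap, and the optimal bound on the overlap is exponential in their squared norm. Two questions remain. We do not know whether the order of the finite element model can be made polynomial in $K$ at fixed accuracy. Also, our necessary condition holds for every output kernel, but the converse chooses its own, and we have not characterised when $l=k$ suffices.

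---

# SUPPLEMENTARY

## A. Section 2: Smooth Products – Proofs

*Proof of Lemma 2.1.* **(i)** Let $(h_\nu)$ be an orthonormal basis of the span of $\{\mathbf M_fg:f,g\in\mathcal H\}$ in $\mathcal H_l$. Define self-adjoint operators on $\mathcal H$ by $\langle\mathbf T_\nu f,g\rangle_k=\langle\mathbf M_fg,h_\nu\rangle_l$. Then

$$\sum_\nu\|\mathbf T_\nu f\|_k^2\le\|\mathbf M_f\|_{\rm HS}^2\le K\|f\|_k^2 .$$

Put $y_x=(h_\nu(x))_\nu$. We have $\|y_x\|^2\le l(x,x)\le1$ and $\langle\mathbf T(y_x)f,g\rangle_k=(\mathbf M_fg)(x)$. The bound follows by computing $\mathcal E[\mathbf M]$ in a basis that extends one of $\mathcal H$.

**(ii)** Put $l(x,x')=\langle y_x,y_{x'}\rangle$ and $(\mathbf M_fg)(x)=\langle\mathbf T(y_x)f,g\rangle_k$. Then $\|\mathbf M_fg\|_l^2\le\sum_\nu\langle\mathbf T_\nu f,g\rangle_k^2$. Summing over $g=e_j$ gives $\|\mathbf M_f\|_{\rm HS}^2\le K\|f\|_k^2$. The formula for the risk is immediate from its definition. □

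*Proof of Theorem 2.2.* We use Lemma 2.1(ii).

**(a)** For a histogram, the operators $c_j\otimes c_j$ form a $B$-system. Let $y_x$ select the nearest prototype, and note that $\|c_j\otimes c_j-k_x\otimes k_x\|_{\rm HS}\le2\|c_j-k_x\|_k$.

**(b)** For a finite element model, take an orthonormal basis of the self-adjoint operators on each $U_j$. The squares of its elements sum to $\frac12(\dim U_j+1)\Pi_{U_j}$, so these bases together form an $s^2$-system. Let $v_x$ be the projection of $k_x$ onto the nearest $U_j$, and let $y_x$ hold the coordinates of $v_x\otimes v_x$ in the basis for that $U_j$. The squared error at $x$ is $1-\|v_x\|_k^4\le2\|k_x-v_x\|_k^2$. □

## B. Section 3: The Structure of Smooth Products – Supplementary Results

Fix a $K$-system on a finite dimensional space $\mathcal H$. For a subspace $U$, the *compression* $(\Pi_U\mathbf T_\nu\Pi_U)$ is a $K$-system on $U$. In it, $\Pi_Uu$ has defect at most $\Delta(u)$.

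### B.1. Peaks

Call $u$ *good* if $1/2\le\|u\|^2\le1$ and $\Delta(u)\le1/8$. For each good $u$, fix an operator $\mathbf A=\mathbf T(y)$ that attains the defect. Let $\mu=\mu_1\ge\mu_2\ge\dots$ be its eigenvalues. Let $a$ be a unit eigenvector for $\mu$ with $\langle u,a\rangle\ge0$. We call $a$ the *peak* of $u$.

**Lemma B.1.** *For good $u$ we have $\|\mathbf A\|_{\rm HS}\le2$ and*

$$\mu\ge\|u\|^2-\tfrac18\ge\tfrac38,\qquad\sum_{j\ge2}\mu_j^2\le\tfrac1{64},\qquad\|u-\langle u,a\rangle a\|\le2\Delta(u).$$

*Proof.* Put $\mathbf R=\mathbf A-u\otimes u$. The norm bound is the triangle inequality. The Hoffman-Wielandt inequality gives $(\mu-\|u\|^2)^2+\sum_{j\ge2}\mu_j^2\le\Delta(u)^2$, and hence both eigenvalue bounds.

Next, $\langle u,a\rangle^2=\mu-\langle a,\mathbf Ra\rangle\ge1/4$. Projecting the identity $\langle u,a\rangle u+\mathbf Ra=\mu a$ onto $a^\perp$ gives the last bound. □

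In particular, for $\|v\|\le1$ and $t\in\mathbb N$,

$$\|(\mathbf A/\mu)^tv-\langle v,a\rangle a\|\le3^{-t}.\tag{1}$$

We will also use the following consequence, valid for every subspace $U$:

$$\operatorname{dist}(u,U)\le2\Delta(u)+\operatorname{dist}(a,U).\tag{2}$$

### B.2. A Packing Inequality

Call a family of unit vectors *$\theta$-incoherent* if distinct members have inner product at most $\theta$ in absolute value. The use of the square root of a Gram matrix below is borrowed from quantum state discrimination (Barnum and Knill, 2002).

**Lemma B.2.** *Let $\gamma>0$ and $\theta=\gamma^2/\sqrt{8K}$, and let $V$ be a subspace. Let $w_1,\dots,w_N$ be $\theta$-incoherent. Suppose there are unit vectors $v_i\in V$ and operators $\mathbf A_i=\mathbf T(y_i)$ with*

$$\|y_i\|\le1,\qquad\|\mathbf A_i\|_{\rm HS}\le2,\qquad\langle v_i,\mathbf A_iw_i\rangle\ge\gamma .$$

*Then $N\le\theta^{-2}\dim V$.*

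*Proof.* **(a)** Define $\mathbf F,\mathbf G:\mathcal H^N\to\mathcal H$ by

$$\mathbf Fz=\sum_i\langle w_i,z_i\rangle v_i,\qquad\mathbf Gz=\sum_i\mathbf A_iz_i .$$

Then $\|\mathbf F\|_{\rm HS}^2=N$, $\|\mathbf G\|_{\rm HS}^2\le4N$ and $\operatorname{Tr}\mathbf G\mathbf F^*\ge\gamma N$. Write $|\mathbf F|=(\mathbf F^*\mathbf F)^{1/2}$. By polar decomposition, $\operatorname{Tr}\mathbf G\mathbf F^*$ is at most the trace norm of

$$|\mathbf G||\mathbf F|=|\mathbf G|^{1/2}\big(|\mathbf G|^{1/2}|\mathbf F|^{1/2}\big)|\mathbf F|^{1/2}.$$

Hölder's inequality with exponents $4,2,4$ gives

$$\gamma^2N^2\le\|\mathbf F\|_{\rm HS}\|\mathbf G\|_{\rm HS}\operatorname{Tr}(|\mathbf F||\mathbf G|)\le2N\operatorname{Tr}(|\mathbf F||\mathbf G|).\tag{3}$$

**(b)** Let $\Gamma$ and $\Lambda$ be the Gram matrices of the $v_i$ and the $y_i$. The operator $\mathbf F^*\mathbf F$ has blocks $\Gamma_{ij}\,w_i\otimes w_j$. Since the $w_i$ are unit vectors, $|\mathbf F|$ has blocks $(\Gamma^{1/2})_{ij}\,w_i\otimes w_j$. Furthermore,

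$$\|\mathbf Gz\|^2=\Big\|\sum_\nu\mathbf T_\nu\sum_iy_{i\nu}z_i\Big\|^2\le K\sum_\nu\Big\|\sum_iy_{i\nu}z_i\Big\|^2=K\sum_{i,j}\Lambda_{ij}\langle z_i,z_j\rangle .$$

The square root is operator monotone, so $|\mathbf G|$ is bounded above by the operator with blocks $\sqrt K(\Lambda^{1/2})_{ij}\mathbf I$. Hence

$$\operatorname{Tr}(|\mathbf F||\mathbf G|)\le\sqrt K\sum_{i,j}(\Lambda^{1/2})_{ij}(\Gamma^{1/2})_{ij}\langle w_i,w_j\rangle .$$

**(c)** Apply Cauchy-Schwarz to this sum, using $\operatorname{Tr}\Lambda\le N$ and $\operatorname{Tr}\Gamma=N$. With (3) we obtain

$$\frac{\gamma^4N^2}4\le KN\Big(\sum_i(\Gamma^{1/2})_{ii}^2+\theta^2N\Big).$$

Let $\Pi$ project onto the range of $\Gamma$. Since $\Gamma^{1/2}=\Pi\Gamma^{1/2}$, Cauchy-Schwarz gives $(\Gamma^{1/2})_{ii}^2\le\Pi_{ii}\Gamma_{ii}=\Pi_{ii}$. The diagonal sum is therefore at most $\operatorname{rank}\Gamma\le\dim V$. As $\gamma^4/(4K)=2\theta^2$, we conclude that $2\theta^2N\le\dim V+\theta^2N$. □

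### B.3. Subspaces that Contain All Iterates

For $\mathbf Q\succeq0$ put $\Psi(\mathbf Q)=9\sum_\nu\mathbf T_\nu\mathbf Q\mathbf T_\nu$. This map is linear and order preserving. It increases both the trace and the operator norm by a factor of at most $9K$.

Let $U(\mathbf Q,t,\eta)$ be the span of the eigenvectors of the $t$-fold iterate $\Psi^t(\mathbf Q)$ with eigenvalue above $\eta^2$.

**Lemma B.3.** *The space $U=U(\mathbf Q,t,\eta)$ satisfies*

$$\Pi_U\preceq\eta^{-2}\Psi^t(\mathbf Q),\qquad\dim U\le\eta^{-2}(9K)^t\operatorname{Tr}\mathbf Q .$$

*If $v\otimes v\preceq\mathbf Q$, and $\mathbf A,\mu$ belong to a good vector, then $\operatorname{dist}((\mathbf A/\mu)^tv,U)\le\eta$.*

*Proof.* The first bound is immediate, and the second follows by taking traces. For any $\mathbf Q'\succeq0$ and $h\in\mathcal H$, Cauchy-Schwarz gives

$$\|\mathbf Q'^{1/2}\mathbf Ah\|^2\le\sum_\nu\|\mathbf Q'^{1/2}\mathbf T_\nu h\|^2 .$$

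Since $\mu\ge1/3$, this shows $(\mathbf A/\mu)\mathbf Q'(\mathbf A/\mu)\preceq\Psi(\mathbf Q')$. By induction, $z=(\mathbf A/\mu)^tv$ satisfies $z\otimes z\preceq\Psi^t(\mathbf Q)$. Compressing to $U^\perp$ gives $\|\Pi_{U^\perp}z\|\le\eta$. □

### B.4. Reduction to Polynomial Dimension

A starting vector that has no component along the other large eigenvectors needs only a bounded number of iterations.

**Lemma B.4.** *Let $m=\dim\mathcal H$. There are at most $(CK^2m)^{2\sqrt K}$ subspaces, each of dimension at most $(2K)^C$, such that every peak is within $1/20$ of one of them.*

*Proof.* **(a)** Put $\gamma=K^{-1/4}/6$ and $\theta=\gamma^2/\sqrt{8K}\ge1/(102K)$. Let $\Omega$ be the set of unit vectors $w$ with $\|\mathbf Aw\|\ge\gamma$ for the operator $\mathbf A$ of some good vector. Lemma B.2, with $v_i=\mathbf A_iw_i/\|\mathbf A_iw_i\|$, shows that $\theta$-incoherent subsets of $\Omega$ have at most $m/\theta^2$ elements. Let $\mathcal D$ be a maximal one. Every $w\in\Omega$ then has $|\langle w,d\rangle|>\theta$ for some $d\in\mathcal D$.

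**(b)** Fix a good vector. Let $E$ be the span of the eigenvectors of $\mathbf A$ with $|\mu_j|\ge\gamma$. By Lemma B.1, $a\in E$ and

$$\dim E\le1+(8\gamma)^{-2}\le2\sqrt K .$$

All unit vectors of $E$ lie in $\Omega$. By separation, the convex hull of $\{\pm\Pi_Ed:d\in\mathcal D\}$ contains the ball of radius $\theta$ in $E$. Hence

$$\theta a=\sum_d\beta_d\Pi_Ed\qquad\text{with}\quad\sum_d|\beta_d|\le1 .$$

Choose such a representation with the smallest support $J$. The vectors $\Pi_Ed$, $d\in J$, are then linearly independent. Otherwise we could move $\beta$ along a linear relation, in a direction that does not increase $\sum|\beta_d|$, until a coefficient vanishes. Thus $|J|\le2\sqrt K$.

**(c)** Put $v=\sum_{d\in J}\beta_dd$ and $\mathbf Q_J=\sum_{d\in J}d\otimes d$. Then $\|v\|\le1$, $v\otimes v\preceq\mathbf Q_J$ and $\Pi_Ev=\theta a$. On $E^\perp$ the operator $\mathbf A/\mu$ has norm at most $3\gamma$, so

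$$\|(\mathbf A/\mu)^{12}v-\theta a\|\le(3\gamma)^{12}=\frac1{4096K^3}\le\frac\theta{40}.$$

By Lemma B.3, $a$ is within $1/20$ of $U(\mathbf Q_J,12,\theta/40)$, which has dimension at most $(2K)^C$. This space depends only on $J$, and there are at most $|\mathcal D|^{2\sqrt K}$ choices of $J$. □

### B.5. Unbalanced Gaussian Matrices

The next proof follows the integration by parts argument for the noncommutative Khintchine inequality (see Tropp, 2018), but keeps the two variances separate.

**Lemma B.5.** *Let $\mathbf Z=\sum_ig_i\mathbf Z_i$, where the $g_i$ are independent standard normal variables and the $\mathbf Z_i$ are real matrices with $m$ columns. Let $L>1$, and suppose that $\sum_i\mathbf Z_i^*\mathbf Z_i\preceq L\mathbf I$ and $\sum_i\mathbf Z_i\mathbf Z_i^*\preceq\mathbf I$. Then*

$$\mathbb E\|\mathbf Z\|_{op}^2\le eL\Big(1+\frac{2\log m}{\log L}\Big).$$

*Proof.* **(a)** Let $\zeta_p=\mathbb E\operatorname{Tr}(\mathbf Z^*\mathbf Z)^p$, so that $\zeta_1\le Lm$. Pad the matrices with zeros to make them square. Take a singular value decomposition $\mathbf Z=\sum_\alpha s_\alpha\,b_\alpha\otimes b'_\alpha$ with full orthonormal bases, and put

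$$x^i_{\alpha\beta}=\langle b_\alpha,\mathbf Z_ib'_\beta\rangle,\qquad\omega_{\alpha\beta}=\sum_i(x^i_{\alpha\beta})^2 .$$

The assumptions give $\sum_\beta\omega_{\alpha\beta}\le1$ and $\sum_\alpha\omega_{\alpha\beta}\le L$.

Fix $p\ge2$, and let $q=2p-2$ and $S=\sum_\alpha s_\alpha^q$. For $0\le j\le q$, Hölder's inequality gives (with $0^0=1$)

$$S_j:=\sum_{\alpha,\beta}\omega_{\alpha\beta}s_\alpha^js_\beta^{q-j}\le S^{j/q}(LS)^{1-j/q}=L^{1-j/q}S .$$

**(b)** Gaussian integration by parts gives

$$\zeta_p=\sum_i\mathbb E\,\frac\partial{\partial g_i}\operatorname{Tr}\big(\mathbf Z_i^*\,\mathbf Z(\mathbf Z^*\mathbf Z)^{p-1}\big).$$

The word $\mathbf Z(\mathbf Z^*\mathbf Z)^{p-1}$ has $q+1$ letters, which we number $j=0,\dots,q$. Differentiate letter $j$ and sum over $i$. For even $j$ the result is $S_j$. For odd $j$ it is

$$\sum_{i,\alpha,\beta}s_\alpha^js_\beta^{q-j}x^i_{\alpha\beta}x^i_{\beta\alpha}\le\sqrt{S_jS_{q-j}}\le\sqrt L\,S .$$

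**(c)** We have $\mathbb ES=\zeta_{p-1}$ and $\sqrt L\le L/\log L$. Comparing the geometric sum with an integral,

$$\zeta_p\le\Big(L\sum_{j=0}^{p-1}L^{-j/(p-1)}+(p-1)\sqrt L\Big)\zeta_{p-1}\le L\Big(1+\frac{2(p-1)}{\log L}\Big)\zeta_{p-1}.$$

Therefore, for every $p\ge1$,

$$\mathbb E\|\mathbf Z\|_{op}^2\le\zeta_p^{1/p}\le m^{1/p}L\Big(1+\frac{2(p-1)}{\log L}\Big).$$

Take $p=1+\lfloor\log m\rfloor$. □

**Lemma B.6.** *If $\dim\mathcal H\le(2K)^C$, then there are at most $e^{CK}$ unit vectors such that every peak is within $1/20$ of one of them.*

*Proof.* An orthogonal change of the coordinates $y$ alters neither $\sum_\nu\mathbf T_\nu^2$ nor the set $\{\mathbf T(y):\|y\|\le1\}$. We may thus assume that the $\mathbf T_\nu$ are orthogonal in the Hilbert-Schmidt inner product.

Put $\mathbf T'_\nu=\mathbf T_\nu/(1+\|\mathbf T_\nu\|_{\rm HS}^2)^{1/2}$. The operator of a good vector can be written as $\mathbf A=\sum_\nu y'_\nu\mathbf T'_\nu$ with

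$$\|y'\|^2=\|y\|^2+\|\mathbf A\|_{\rm HS}^2\le5 .$$

For a standard Gaussian vector $g\in\mathcal H$, define $\mathbf Zh=(\langle\mathbf T'_\nu g,h\rangle)_\nu$. Then $\mathbb E\,\mathbf Z^*\mathbf Z=\sum_\nu\mathbf T_\nu'^2\preceq K\mathbf I$. Also, $\mathbb E\,\mathbf Z\mathbf Z^*$ is the Gram matrix of the $\mathbf T'_\nu$, which is at most $\mathbf I$. Every peak satisfies

$$\langle g,a\rangle=\mu^{-1}\langle y',\mathbf Za\rangle\le3\sqrt5\,\|\mathbf Z\|_{op}.$$

By Lemma B.5 with $L=2K$, the set of peaks has Gaussian width at most $C\sqrt K$. Sudakov's inequality gives the claim. □

## C. Section 3: The Structure of Smooth Products – Proofs

### C.1. Covering by Subspaces

*Proof of Theorem 3.1.* We construct subspaces with the stated bounds such that **every peak is within $r$ of one of them**. By (2), this settles the good unit vectors. All other unit vectors have $8\Delta(u)>1$, and for these we include the zero subspace.

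Put $\gamma=1/6$ and $\theta=\gamma^2/\sqrt{8K}$. Let $a_1,\dots,a_N$ be a maximal $\theta$-incoherent family of peaks. It is finite by Lemma B.2.

**(a)** There is a $B_0\le\exp(C\log^2(2K))$ such that every subspace $V$ satisfies

$$\#\{i:\|\Pi_Va_i\|>\theta/2\}\le B_0\dim V.\tag{4}$$

To see this, let $\eta=\theta/8$, $t=\lceil\log_3(1/\eta)\rceil$ and $U=U(\Pi_V,t,\eta)$. For an index $i$ counted in (4), put $v=\Pi_Va_i/\|\Pi_Va_i\|$. Then $v\otimes v\preceq\Pi_V$ and $\langle v,a_i\rangle>\theta/2$. By (1) and Lemma B.3,

$$\operatorname{dist}(a_i,U)\le\frac{2\eta}{\theta/2}=\frac12 .$$

Let $\mathbf A_i$ be the operator that belongs to $a_i$, and put $v_i=\Pi_Ua_i/\|\Pi_Ua_i\|$. Then

$$\langle v_i,\mathbf A_ia_i\rangle\ge\tfrac38\|\Pi_Ua_i\|\ge\tfrac3{16}\ge\gamma .$$

Lemma B.2, with $w_i=a_i$, bounds the count by $\theta^{-2}\dim U\le64\,\theta^{-4}(9K)^t\dim V$. This proves (4).

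**(b)** We perturb the $a_i$ into a family with bounded overlap. Let $\mathcal Z$ be the compact convex set of tuples $(d_i)$ with $\|d_i\|\le1$ and $\|d_i-a_i\|\le\theta/2$.

Fix $\mathbf S\succeq0$ with trace one. For $j\ge0$, let $V_j$ be the span of its eigenvectors with eigenvalue above $2^{-j}$. Then $V_0=\{0\}$, and $V_j$ is the range of $\mathbf S$ for large $j$. We choose a tuple in $\mathcal Z$ as follows.

- If $\|\Pi_{V_j}a_i\|>\theta/2$ for some $j$, take the least such $j$ and put $d_i=a_i-\Pi_{V_{j-1}}a_i$. Then $\langle d_i,\mathbf Sd_i\rangle\le2^{1-j}$.
- Otherwise, let $d_i$ be the projection of $a_i$ onto the null space of $\mathbf S$. Then $\langle d_i,\mathbf Sd_i\rangle=0$.

By (4),

$$\sum_i\langle d_i,\mathbf Sd_i\rangle\le B_0\sum_{j\ge1}2^{1-j}\dim V_j\le4B_0 .$$

The last step holds because an eigenvalue $\sigma$ of $\mathbf S$ contributes $\sum_{j:2^{-j}<\sigma}2^{1-j}\le4\sigma$.

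The left side is convex in $(d_i)$ and linear in $\mathbf S$. By the minimax theorem, a single tuple in $\mathcal Z$ satisfies the bound for all $\mathbf S$. That is,

$$\sum_id_i\otimes d_i\preceq4B_0\mathbf I .$$

**(c)** Now let $\eta=r\theta/4$, $t=\lceil\log_3(1/\eta)\rceil$ and $U_i=U(d_i\otimes d_i,t,\eta)$. Lemma B.3 gives $\dim U_i\le\eta^{-2}(9K)^t$ and

$$\sum_i\Pi_{U_i}\preceq\eta^{-2}\Psi^t\Big(\sum_id_i\otimes d_i\Big)\preceq4B_0\eta^{-2}(9K)^t\,\mathbf I .$$

Both bounds are at most $\exp(C\log^2(2K/r))$.

By maximality, every peak $a$ has $|\langle a,a_i\rangle|>\theta$ for some $i$, and so $|\langle a,d_i\rangle|\ge\theta/2$. By (1) and Lemma B.3, $\operatorname{dist}(a,U_i)\le2\eta/(\theta/2)=r$. □

### C.2. Covering by Prototypes

*Proof of Theorem 3.2.* The prototype $0$ serves all unit vectors that are not good. Put $r'=r/20$, and take the subspaces from Supp. C.1 for the radius $r'$. Their dimension and overlap are at most $s=\exp(C\log^2(2K/r))$.

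Fix one of them, $U$. Let $\mathcal G$ be the set of good unit vectors whose peak is within $r'$ of $U$.

**(a)** We first locate these peaks roughly. Let $u\in\mathcal G$, with peak $a$. We apply (2) three times, each time with right side at most $1/4+1/20=0.3$.

1. The vector $u_1=\Pi_Uu$ has $\|u_1\|^2\ge0.91$, so it is good for the compression to $U$.
2. Lemma B.4, applied to this compression, gives a subspace $U'\subset U$ within $0.3$ of $u_1$. The vector $u_2=\Pi_{U'}u$ has $\|u_2\|^2\ge0.82$, so it is good for the compression to $U'$.
3. Lemma B.6, applied to that compression, gives a unit vector $v\in U'$ with $\operatorname{dist}(u_2,\mathbb Rv)\le0.3$. Hence $\langle u,v\rangle^2\ge0.73$.

The angle between the lines through $v$ and $a$ is at most $\arcsin\sqrt{0.27}+\arcsin(1/4)<46^\circ$. So $\operatorname{dist}(v,\mathbb Ra)\le0.8$.

As $u$ ranges over $\mathcal G$, the number of vectors $v$ that occur is at most

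$$(CK^2s)^{2\sqrt K}e^{CK}\le\exp\big(C\sqrt K\log^2(2K/r)+CK\big)\le\exp(CK/r^2).$$

**(b)** We refine this approximation using the original system. Suppose that $v$ is a unit vector with $\operatorname{dist}(v,\mathbb Ra)\le\rho\le0.8$. The ellipsoid $\{\mathbf T(y)v:\|y\|\le1\}$ has Gaussian width at most $(\sum_\nu\|\mathbf T_\nu v\|^2)^{1/2}\le\sqrt K$. It therefore has a $\rho/16$-net with at most $\exp(CK/\rho^2)$ points, and this net depends only on $v$ and $\rho$.

Let $z$ be a net point within $\rho/16$ of $\mathbf Av$. Since $\|u\|=1$, Lemma B.1 gives $\mu\ge7/8$. Also $|\langle v,a\rangle|\ge1/2$. Hence

$$|\langle z,a\rangle|\ge\tfrac7{16}-\tfrac1{16}=\tfrac38,\qquad\operatorname{dist}(z,\mathbb Ra)\le\tfrac\rho8+\tfrac\rho{16}=\tfrac{3\rho}{16}.$$

It follows that $z/\|z\|$ is within $\rho/2$ of $\mathbb Ra$.

Start at $\rho=0.8$ and repeat this step as long as $\rho>r'$. The exponents $CK/\rho^2$ form a geometric series with sum at most $CK/r^2$. After including both signs, we have a set $\mathcal V_U$ of at most $\exp(CK/r^2)$ unit vectors. The peak of every $u\in\mathcal G$ is within $2r'$ of one of them.

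**(c)** Take as prototypes all vectors $\Pi_Uv$ with $v\in\mathcal V_U$, for all subspaces $U$ of the family. Each satisfies $\Pi_Uv\otimes\Pi_Uv\preceq\Pi_U$. The total overlap is thus at most $s\exp(CK/r^2)$, which is again of the form $\exp(CK/r^2)$.

Every good unit vector $u$ belongs to the set $\mathcal G$ of some $U$, and its peak $a$ is then within $3r'\le r$ of a prototype. Finally, Lemma B.1 and $\langle u,a\rangle\ge0$ give $\|u-a\|\le2\sqrt2\,\Delta(u)$. □

### C.3. The Characterisation

*Proof of Theorem 3.3.* Put $r^2=\varepsilon/495$. Choose a smooth product with constant $K$ and risk at most $\mathcal E_\times(K)+r^2$. Choose a finite dimensional subspace $\mathcal H\subset\mathcal H_k$ such that $\xi_x=\|k_x-\Pi_{\mathcal H}k_x\|_k$ satisfies $\mathbb E\xi_x^2\le r^2$.

Take the system from Lemma 2.1(i), and let

$$\delta_x=\|\mathbf T(y_x)-\Pi_{\mathcal H}k_x\otimes\Pi_{\mathcal H}k_x\|_{\rm HS}.$$

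Write $\Pi_{\mathcal H}k_x=\|\Pi_{\mathcal H}k_x\|_k\,u_x$ with a unit vector $u_x\in\mathcal H$. Then

$$\|k_x-u_x\|_k^2=2-2\|\Pi_{\mathcal H}k_x\|_k\le2\xi_x^2,\qquad\Delta(u_x)\le\delta_x+\xi_x^2 .$$

The prototypes of Theorem 3.2 therefore satisfy $\min_j\|k_x-c_j\|_k\le8\delta_x+10\xi_x+r$. Squaring and integrating gives

$$\mathbb E\min_j\|k_x-c_j\|_k^2\le192\,\mathbb E\delta_x^2+303\,r^2\le192\,\mathcal E_\times(K)+\varepsilon .$$

Their overlap is $\exp(CK/\varepsilon)$, whatever the dimension of $\mathcal H$. The same calculation with Theorem 3.1 gives the second inequality. □

### C.4. Sharpness

*Proof of Theorem 3.4.* Let $d=\lfloor K/(4\alpha)\rfloor\ge K/(8\alpha)$, and let $\mathbb P$ be uniform on $\{\pm d^{-1/2}\}^d$. Take $k(x,x')=1-\alpha+\alpha\langle x,x'\rangle$. We identify $\mathcal H_k$ with $\mathbb Re_0\oplus\mathbb R^d$, so that $k_x=\sqrt{1-\alpha}\,e_0+\sqrt\alpha\,x$.

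**(a)** Put $y_x=(1,x)/\sqrt2$ and, for $j=1,\dots,d$,

$$\mathbf T_0=\sqrt2(1-\alpha)\,e_0\otimes e_0,\qquad\mathbf T_j=\sqrt{2\alpha(1-\alpha)}\,(e_0\otimes e_j+e_j\otimes e_0).$$

The squares sum to at most $(2+2d\alpha)\mathbf I\preceq K\mathbf I$. Moreover, $k_x\otimes k_x-\mathbf T(y_x)=\alpha\,x\otimes x$. By Lemma 2.1(ii), $\mathcal E_\times(K)\le\alpha^2$.

**(b)** Consider a histogram with overlap $B$ and risk below $\alpha/4$. Say that a prototype $c$ serves $x$ if $\|k_x-c\|_k^2\le\alpha/2$. By Markov's inequality, at least half of the mass is served.

Let $\sqrt\alpha\,c'$ be the component of $c$ in $\mathbb R^d$. If $c$ serves $x$, then $\|c\|_k\ge1/2$ and $\|x-c'\|^2\le1/2$. The latter implies $c'\ne0$ and $\langle x,c'\rangle/\|c'\|\ge1/\sqrt2$. By Hoeffding's inequality, each prototype serves mass at most $e^{-d/4}$.

Thus at least $e^{d/4}/2$ prototypes have norm at least $1/2$. Taking traces gives $B(d+1)\ge e^{d/4}/8$. Since $d+1\le8e^{d/8}$, we get $B\ge e^{d/8}/64$. □

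## D. Section 4: Consequences for Learning – Proofs

### D.1. Nearest Neighbours

*Proof of Theorem 4.1.* **(a)** Put $\varepsilon'=\varepsilon/20$. Theorem 3.3 gives a histogram with overlap $B=e^{CK/\varepsilon}$ and risk $R\le C\mathcal E_\times(K)+2\varepsilon'$.

Let $\Pi$ project onto the $D$ leading eigenvectors of $\mathbb E\,k_x\otimes k_x$ (all of them, if there are fewer). Then $\mathbb E\|k_x-\Pi k_x\|_k^2=\tau_1(D)$. Replacing each $c_j$ by $\Pi c_j$ raises the risk by at most $\tau_1(D)$, and $\sum_j\|\Pi c_j\|_k^2\le BD$.

Now replace by $0$ every prototype of norm below $1/2$. Such a prototype is at distance at least $1/2$ from every $k_x$, so the risk grows by a factor of at most four. We are left with $N\le4BD+1$ cells and risk $R'\le4(R+\tau_1(D))$.

**(b)** If the cell of $x$ contains a sample point, compare $x$ with the first such point. Given the cell, the two points are independent and identically distributed. Their mean squared feature distance is twice the variance within the cell, so this case contributes at most $2R'$.

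If the cells have masses $p_j$, the cell of $x$ contains no sample point with probability $\sum_jp_j(1-p_j)^n\le N/n$. Squared distances are at most four. Hence

$$\mathcal E_{nn}(n)\le2R'+\frac{4N}n\le C\big(\tau_1(D)+\mathcal E_\times(K)\big)+16\varepsilon'+\frac{4N}n .$$

It suffices that $n\ge N/\varepsilon'$, which holds when $n\ge De^{CK/\varepsilon}$. □

### D.2. Sample Size in Place of the Norm

*Proof of Theorem 4.2.* **(a)** The second moment operator of the random element $k_x\otimes k_x$ has the same nonzero eigenvalues as the integral operator of $k^2$. So $\tau_2(n)$ is the least mean squared distance of $k_x\otimes k_x$ from a space of self-adjoint Hilbert-Schmidt operators of dimension at most $n$.

Taking the span of the $k_{x_i}\otimes k_{x_i}$ gives $\tau_2(n)\le2\mathcal E_{nn}(n)$, because

$$\|k_x\otimes k_x-k_z\otimes k_z\|_{\rm HS}^2=2-2k(x,z)^2\le2\|k_x-k_z\|_k^2 .$$

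**(b)** Let $(\mathbf T_\nu)$ be an orthonormal basis of an optimal space. Let $y_x$ hold the coordinates of the projection of $k_x\otimes k_x$, so that $\|y_x\|\le1$.

The operator $\sum_\nu\mathbf T_\nu^2$ has trace at most $n$. Its spectral projection $\Pi$ for $[0,K]$ therefore has codimension at most $n/K$. This gives $\mathbb E\|k_x-\Pi k_x\|_k^2\le\lambda_1n/K$.

The operators $\Pi\mathbf T_\nu\Pi$ form a $K$-system. By Lemma 2.1(ii) and Pythagoras' theorem,

$$\mathcal E_\times(K)\le\tau_2(n)+\mathbb E\big(1-\|\Pi k_x\|_k^4\big)\le\tau_2(n)+2\lambda_1n/K .$$

**(c)** We have $\tau_1(n)\le\tau_2(n)$. This is an operator form of a majorisation result of Bapat and Sunder (1985), and we include the argument.

Let $\mathbf K_1,\mathbf K_2$ be the integral operators of $k$ and $k^2$, and let $\mathbf E_i$ be multiplication by $e_i$ on $L^2(\mathbb P)$. Then $\sum_i\mathbf E_i^2=\mathbf I$ and $\mathbf K_2=\sum_i\mathbf E_i\mathbf K_1\mathbf E_i$.

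For a projection $\mathbf Q$ of rank at most $n$, the operator $\mathbf Q'=\sum_i\mathbf E_i\mathbf Q\mathbf E_i$ satisfies $0\preceq\mathbf Q'\preceq\mathbf I$ and $\operatorname{Tr}\mathbf Q'\le n$. Hence

$$\operatorname{Tr}\mathbf Q\mathbf K_2=\operatorname{Tr}\mathbf Q'\mathbf K_1\le\sum_{j\le n}\lambda_j .$$

Both integral operators have trace one, which proves the claim.

**(d)** Apply Theorem 4.1 with $D=n$, accuracy $\varepsilon'$ and $K=\kappa/\varepsilon'$. By (b) and (c), $\mathcal E_{nn}(n')\le C\tau_2(n)+C\varepsilon'$ whenever $n'\ge n\exp(C\kappa/\varepsilon'^2)$. Choose $\varepsilon'$ to be a small constant multiple of $\varepsilon$. □

## E. Measurability Assumptions & Standard Facts

We assume that all kernels are measurable and all RKHSs are separable. Feature maps are then measurable, and so are the cells if ties are broken by the smallest index. The proofs use the following standard facts.

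**Matrix inequalities** (Bhatia, 1997).

- For self-adjoint matrices with decreasingly ordered eigenvalues, $\sum_j(\mu_j(\mathbf A)-\mu_j(\mathbf B))^2\le\|\mathbf A-\mathbf B\|_{\rm HS}^2$. This is the Hoffman-Wielandt inequality.
- If $0\preceq\mathbf A\preceq\mathbf B$, then $\mathbf A^{1/2}\preceq\mathbf B^{1/2}$.
- The Schatten norms satisfy $\|\mathbf{ABC}\|_1\le\|\mathbf A\|_4\|\mathbf B\|_2\|\mathbf C\|_4$.

**Sudakov's inequality** (Ledoux and Talagrand, 1991, Thm. 3.18). Let $S$ be a bounded subset of a Euclidean space, with Gaussian width $w=\mathbb E\sup_{v\in S}\langle g,v\rangle$. For every $\rho>0$, the set $S$ contains a $\rho$-net with at most $\exp(Cw^2/\rho^2)$ points.

**The minimax theorem** (Sion, 1958). Let $\phi$ be continuous on a product of two compact convex sets, convex in its first argument and concave in its second. Then $\min_u\max_v\phi(u,v)=\max_v\min_u\phi(u,v)$.

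**Hoeffding's inequality.** For $x$ uniform on $\{\pm d^{-1/2}\}^d$, a unit vector $v$ and $t>0$, we have $\mathbb P(\langle x,v\rangle\ge t)\le e^{-dt^2/2}$.
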